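\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\ve{\varepsilon}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\I{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[The limits of the cube-root expansion]{The limits of the cube-root expansion for the growth-optimal portfolio under transaction costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Black-Scholes model, the optimal growth rate under a proportional transaction cost~$\lambda$ is a power series in~$\lambda^{1/3}$, as shown by Gerhold, Muhle-Karbe and Schachermayer [\emph{Finance Stoch.}~17, 2013]. We ask how much of this remains true for positively recurrent one-dimensional diffusions with locally bounded, nondegenerate coefficients, finite mean variance and finite frictionless growth rate. The loss is always at least of order~$\lambda^{2/3}$, with a sharp universal constant. It is of this order if and only if the Merton proportion lies in a weighted Sobolev class with exponent~$4/3$. For smooth models with regular tails, each turning point of the frictionless stock-bond ratio adds an explicit positive term of order~$\lambda^{5/4}$, provided these points are nondegenerate. In particular, the exponential Ornstein-Uhlenbeck model admits no expansion in powers of~$\lambda^{1/3}$, not even an asymptotic one.
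\end{abstract}

\maketitle

\section{Introduction}

How much growth does an investor lose to a small bid-ask spread? To pose this question, one needs a market, a class of strategies and a criterion.

Our market consists of a \emph{bond} with constant price one and a \emph{stock} $S=e^X$, where $S_0=1$ and
\[
dS_t/S_t=\sigma^2(X_t)\theta(X_t)\,dt+\sigma(X_t)\,dW_t .
\]
The drift is written so that~$\theta$ is the \emph{Merton proportion}, the fraction of wealth which a $\log$-investor holds in the stock when trading is free. Throughout the paper, $\theta$, $\sigma>0$ and $1/\sigma$ are locally bounded Borel functions, and a suitable multiple~$\rho$ of $\exp(\int_0^x(2\theta(y)-1)dy)$ satisfies
\begin{equation}\label{eq:standing}
\int_\R\frac{\rho}{\sigma^2}\,dx=1,\qquad \bar\sigma^2:=\int_\R\rho\,dx<\infty,\qquad \delta_0:=\frac12\int_\R\theta^2\rho\,dx<\infty .
\end{equation}
Thus~$X$ is positively recurrent with stationary density $\rho/\sigma^2$, and both the mean variance~$\bar\sigma^2$ and the frictionless growth rate~$\delta_0$ are finite. No continuity is assumed.

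Now let~$S$ be the ask price and $(1-\lambda)S$ the bid price, where $\lambda\in(0,1)$.

\begin{definition}
An \emph{admissible strategy} is a predictable finite variation process $(\varphi^0,\varphi)$ of bond and stock holdings, starting from $(1,0)$, such that $d\varphi^0=(1-\lambda)S\,d\varphi^\downarrow-S\,d\varphi^\uparrow$ and
$V:=\varphi^0+\varphi^+(1-\lambda)S-\varphi^-S\ge0$. The \emph{optimal growth rate} is
\[
\delta(\lambda)=\sup_{(\varphi^0,\varphi)}\ \limsup_{T\to\infty}\frac1T\,\E[\log V_T].
\]
\end{definition}

For constant coefficients this problem goes back to Taksar, Klass and Assaf~\cite{TKA}. Gerhold, Muhle-Karbe and Schachermayer~\cite{GMS} solve it by means of a shadow price, in the spirit of~\cite{KM10}. They show that $\delta(\lambda)$ is a convergent series in~$\lambda^{1/3}$, of the form $\delta_0-\mathrm{const}\cdot\lambda^{2/3}+O(\lambda^{4/3})$, and they ask whether similar results hold for more general diffusions. Series of this type have since been obtained for power utility and for consumption~\cite{Choi,GGMS}, still with constant coefficients.

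For general coefficients, most of the literature concerns the leading term. In our setting it is governed by the function
\[
\Gamma=\theta(1-\theta)-\theta',
\]
which measures how fast the frictionless investor has to trade when the price moves. The leading term was derived formally by Kallsen and Muhle-Karbe~\cite{KM17}, following Whalley and Wilmott~\cite{WW}. Formulas of this kind have been verified under regularity conditions on the frictionless solution in~\cite{Ahrens,JS,KL,ST}, and nonasymptotic upper bounds for the loss are given in~\cite{BM}. For the related tracking problem, Cai, Rosenbaum and Tankov~\cite{CRT} prove lower bounds when the target is an It\^o process, and Autran~\cite{Autran} treats fractional targets. These works provide sufficient conditions. We know of no earlier necessary condition for the $\lambda^{2/3}$-law. Also, although the formula of~\cite{WW} visibly degenerates where~$\Gamma$ vanishes, we know of no computation of the effect of such points on the value.

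\medskip

The present article answers both questions for the above class of models. Set
\begin{equation}\label{eq:L1}
\Lambda_1=\Big(\frac9{128}\Big)^{1/3}\int_\R|\Gamma|^{4/3}\rho\,dx
\end{equation}
if~$\theta$ has a locally absolutely continuous version, and $\Lambda_1=\infty$ otherwise. Theorem~\ref{thm:leading} states that, under the standing assumptions alone,
\[
\lim_{\lambda\downarrow0}\frac{\delta_0-\delta(\lambda)}{\lambda^{2/3}}=\Lambda_1\ \ge\ \Big(\frac{9\,\delta_0^4}{8\,\bar\sigma^2}\Big)^{1/3}>0 ,
\]
and that the constant $9/8$ cannot be improved. So no model in this class beats the exponent~$2/3$, and a model attains it exactly when the integral in~\eqref{eq:L1} makes sense and is finite.

The second result concerns the next term. Suppose that~$\theta$ is smooth, that it satisfies the tail conditions of Assumption~\ref{ass}, and that the zeros~$x_j$ of~$\Gamma$ are simple. We call these zeros \emph{turning points}, because the frictionless ratio of stocks to bonds changes direction there. Theorem~\ref{thm:expansion} then gives
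\begin{equation}\label{eq:expansion}
\delta(\lambda)=\delta_0-\Lambda_1\lambda^{2/3}+\Lambda_2\lambda^{5/4}+O(\lambda^{4/3}),\qquad
\Lambda_2=\frac{16\cdot12^{1/4}}{105}\sum_j\rho(x_j)|\Gamma'(x_j)|^{3/4}.
\end{equation}
Under these assumptions, an asymptotic expansion in powers of~$\lambda^{1/3}$ exists if and only if there is no turning point. It fails whenever the frictionless investor borrows or sells short at some price level, as in the exponential Ornstein-Uhlenbeck model.

In Section~\ref{sec:layers} we cut the portfolio into layers, each of which poses a linear switching problem. Connections of this kind between singular control and switching or obstacle problems are well known, compare~\cite{DY,GT} and, for trading bands, \cite{LC,Lee}. Section~\ref{sec:heur} explains the two exponents informally. The leading order is treated in Section~\ref{sec:leading} and the expansion in Section~\ref{sec:exp}. Two proofs from real analysis are deferred to the appendix. Degenerate turning points, further state variables and other utilities are not considered here.

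\section{Layers, bands and shadow prices}\label{sec:layers}

In this section we bound the loss $\delta_0-\delta(\lambda)$ from both sides by deterministic quantities.

Write $1-\lambda=e^{-2\ve}$. After changing the unit of the stock, bid and ask are $e^{X-\ve}$ and $e^{X+\ve}$. Let~$H$ be a scale function, $H'=1/\rho$, and put $Lu=\frac12(\rho u')'$. The generator of~$X$ is $(\sigma^2/\rho)L$, and $Lu\ge0$ means that~$u$ is a convex function of~$H$. We use two standard consequences of positive recurrence and the renewal theorem (cf.~\cite[Chapter~II]{BS}). First,
\begin{equation}\label{eq:ergodic}
\frac1T\,\E\int_0^T\frac{\sigma^2h}{\rho}(X_t)\,dt\to\int_\R h\,dx,\qquad h\in L^1(\R).
\end{equation}
Second, the expected number of passages from~$b$ to~$d$ per unit of time tends to $1/(2|H(d)-H(b)|)$.

For an angle $a\in(-\pi/2,\pi)$, the portfolio $(\cos a,\sin a)$ is worth $w_a(x)=\cos a+e^x\sin a$ at the price~$e^x$. On the interval $J_a=\{w_a>0\}$, define
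\[
f_a=\partial_a\log w_a,\qquad p_a=(\log w_a)',\qquad q_a=e^x/w_a^2 .
\]
Here~$p_a$ is the fraction of wealth in the stock. Direct calculation gives
\begin{equation}\label{eq:ids}
\begin{gathered}
f_a'=\partial_ap_a=q_a,\qquad p_a'=p_a(1-p_a),\qquad Lf_a=\rho\,q_a(\theta-p_a),\\
w_a(x+s)/w_a(x)=1+p_a(x)(e^s-1).
\end{gathered}
\end{equation}
For fixed~$x$, the map $a\mapsto p_a(x)$ increases from~$-\infty$ to~$\infty$ on the interval $\{a:x\in J_a\}$. The \emph{Merton angle} $A(x)$ is defined by $p_{A(x)}(x)=\theta(x)$. Wherever~$\theta$ is differentiable,
\begin{equation}\label{eq:Aprime}
q_{A(x)}(x)\,A'(x)=-\Gamma(x).
\end{equation}

We call each $a\ne0$ a \emph{layer}. A portfolio with angle~$\alpha$ puts this layer into the state $\I_{\{a<\alpha\}}$. Holding only bonds thus corresponds to the \emph{neutral state} $n_a=\I_{\{a<0\}}$, and Merton's rule to $I_a(x)=\I_{\{a<A(x)\}}$. Outside~$J_a$ we have $I_a=n_a$, and the integrands below are read as zero there. Substituting $p=p_a(x)$ yields
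\begin{equation}\label{eq:merton}
\int(I_a-n_a)Lf_a\,da=\tfrac12\theta^2\rho .
\end{equation}

\begin{definition}
A \emph{band system} for the layer~$a$ is a finite, possibly empty, family of pairs $(b_i,d_i)$ of buying and selling points with the following properties. The closed intervals between~$b_i$ and~$d_i$, called \emph{bands}, have disjoint interiors, and their closed $\ve$-neighbourhoods lie in~$J_a$. Moreover, there is a continuous function~$\psi$ with $\psi(b_i)=1$ and $\psi(d_i)=0$, which is affine in~$H$ on each band, locally constant off the bands, and equal to~$n_a$ near~$\pm\infty$. With $H_i=|H(d_i)-H(b_i)|$, the \emph{gain} of the system is
\[
\sum_i\frac{f_a(d_i-\ve)-f_a(b_i+\ve)}{2H_i},
\]
and its \emph{loss} is
\begin{equation}\label{eq:loss}
\int|\psi-I_a|\,|Lf_a|\,dx+\sum_i\frac{f_a(b_i+\ve)-f_a(b_i)+f_a(d_i)-f_a(d_i-\ve)}{2H_i}.
\end{equation}
\end{definition}

We refer to the summands in~\eqref{eq:loss} as the \emph{costs} of the bands. Integration by parts shows that
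\begin{equation}\label{eq:parts}
\int(\psi-n_a)Lu\,dx=\sum_i\frac{u(d_i)-u(b_i)}{2H_i}
\end{equation}
if~$u'$ is locally Lipschitz on~$J_a$. Hence gain and loss add up to $\int(I_a-n_a)Lf_a\,dx$. By~\eqref{eq:merton}, the integral of this sum over all layers is~$\delta_0$.

The dual objects are shadow prices for a single layer.

\begin{definition}
A \emph{correction} for the layer~$a$ is a compactly supported function~$v$ with Lipschitz derivative such that the closed $\ve$-neighbourhood of its support lies in~$J_a$, and $f_a(\cdot-\ve)\le f_a+v\le f_a(\cdot+\ve)$ on the support. Its \emph{value} is
\[
k(a,v)=\int\big[(Lf_a)^+-(Lf_a+Lv)^+\big]\,dx .
\]
\end{definition}

Corrections with disjoint supports can be added, and their values then add up as well.

\begin{proposition}\label{prop:bounds}
Let $\underline\ell(a)$ be the supremum of the values of all corrections, and $\overline\ell(a)$ the infimum of the losses of all band systems. Then
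\[
\int\underline\ell(a)\,da\le\delta_0-\delta(\lambda)\le\int\overline\ell(a)\,da .
\]
\end{proposition}

\begin{proof}
A band system for~$a$ is also one for all nearby layers, and its gain is continuous in the layer. The same holds for~$tv$ and its value, if~$v$ is a correction and $0<t<1$. The best gain and the best value are therefore nonnegative and lower semicontinuous. By monotone convergence and inner regularity, it suffices to consider a single system (resp.\ correction) on each of finitely many disjoint compact intervals of layers, and the empty system (resp.\ zero) elsewhere.

\emph{First inequality.} Multiplying by cut-off functions of~$a$, we may assume that the chosen corrections~$v_a$ depend continuously on~$a$. Take an admissible strategy and add one bond to it, so that $V\ge1$. Write it as $R_t(\cos\alpha_t,\sin\alpha_t)$, and put
\[
\Phi_t=\log R_t+\int_0^{\alpha_t}(f_a+v_a)(X_t)\,da=\log(\varphi^0_t+\varphi_te^{X_t})+\int_0^{\alpha_t}v_a(X_t)\,da .
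\]
Then $\Phi\ge\log V-C$ for a constant~$C$. Along a purchase we have $d\alpha\ge0$ and $d\log R=-f_\alpha(X+\ve)d\alpha$. Along a sale, $d\alpha\le0$ and $d\log R=-f_\alpha(X-\ve)d\alpha$. Jumps are covered by integrating along the segment traded. So trading never increases~$\Phi$. With $\pi_t=p_{\alpha_t}(X_t)$, the It\^o-Tanaka formula gives $d\Phi\le D_t\,dt+(\sigma\pi_t+O(1))dW_t$, where
\[
D_t=\frac{\sigma^2}{\rho}\int_0^{\alpha_t}L(f_a+v_a)\,da=\sigma^2\big(\theta\pi_t-\tfrac12\pi_t^2\big)+O(1)
\]
and the $O(1)$-terms are bounded. Since~$\Phi$ is bounded below and $\theta\pi_t-\pi_t^2/2\le\theta^2-\pi_t^2/4$, localization shows that $\E\int_0^T\sigma^2\pi_t^2dt<\infty$. The stochastic integral is thus a martingale. By~\eqref{eq:merton}, $D_t\le(\sigma^2h/\rho)(X_t)$ for
\[
h=\tfrac12\theta^2\rho-\int\big[(Lf_a)^+-(Lf_a+Lv_a)^++n_aLv_a\big]\,da .
\]
As $\int Lv_a\,dx=0$, it follows from~\eqref{eq:ergodic} that $\delta(\lambda)\le\delta_0-\int k(a,v_a)\,da$.

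\emph{Second inequality.} Start each layer in its neutral state. Set its state~$N^a_t$ to one whenever~$X$ visits a buying point, and to zero whenever it visits a selling point. A switch from zero to one is charged $f_a(X_t+\ve)\,da$, and the opposite switch is credited $f_a(X_t-\ve)\,da$. Let~$C_t$ be the resulting balance, and put
\[
G_t(y)=C_t+\int(N_t^a-n_a)f_a(y)\,da .
\]
There are finitely many switching times in each bounded time interval. A layer is neutral unless~$X_t$ lies in the convex hull of its bands. Hence~$G_t$ is defined on an open interval containing $[X_t-\ve,X_t+\ve]$, and $G_t-C_t$ is uniformly bounded on the latter. Counting passages through the bands, we see that $\E[C_T]/T$ tends to the integrated gain.

The states $N^a_t$ need not come from a portfolio, but they can be dominated by one. The key is exponential concavity, familiar from functionally generated portfolios (compare~\cite{PW}). Fix~$y$ and let $E_\pm=\{p_a(y):N_t^a-n_a=\pm1\}\subset\pm(0,\infty)$. By~\eqref{eq:ids}, $G_t'=|E_+|-|E_-|$ and
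\[
G_t''-G_t'=-2\int_{E_+\cup E_-}|p|\,dp\le-|E_+|^2-|E_-|^2\le-(G_t')^2 .
\]
This says that $U_t(s)=\exp G_t(\log s)$ is concave in~$s$.

We now trade so that $\varphi^0_t+\varphi_ts\ge U_t(s)$ on the whole domain of~$U_t$. This holds initially. A switch can only decrease~$U$ on the current bid-ask interval, because each~$f_a$ is increasing. So the old portfolio still dominates the new function~$U$ there. Take the tangent of the new~$U$ at the first point of the bid-ask interval where the excess is smallest. This tangent dominates~$U$ everywhere, and it lies below the old portfolio at both bid and ask. Trade until~$\varphi$ equals its slope. The new portfolio then dominates the tangent, as required. The strategy so obtained is admissible, and $\log V_T-C_T$ is bounded below. Hence $\delta(\lambda)$ is at least the integrated gain.
\end{proof}

\section{Heuristic derivation of the exponents}\label{sec:heur}

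This section is only meant as a guide to the proofs.

Without costs, the layer~$a$ is switched at the solutions of $A(x)=a$, which we call its \emph{crossings}. Replace a crossing by a band of half-width~$r$. The two parts of the loss~\eqref{eq:loss} are then approximately $\rho q_a|\Gamma|r^2/6$ and $\rho q_a\ve/(2r)$, so the best choice is $r^3=3\ve/(2|\Gamma|)$. Summing over the layers with the help of~\eqref{eq:Aprime} leads to~\eqref{eq:L1}. The result involves only the power~$4/3$ of~$\theta'$, which suggests that no more regularity is needed.

Next, consider a layer which has two crossings at distance~$t$ from a turning point, one on each side. There $|\Gamma|$ is of order~$t$, so that~$r$ is of order $(\ve/t)^{1/3}$. The two bands collide when~$t$ is of order~$\ve^{1/4}$. Layers with still smaller~$t$ should not be switched at all. They have total measure of order~$t^2$, and each earns an amount of order~$t^3$ without costs. We therefore expect a contribution of order $t^5=\ve^{5/4}$.

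\section{The leading order}\label{sec:leading}

\begin{theorem}\label{thm:leading}
Let $\theta$, $\sigma$ and $1/\sigma$ be locally bounded, and assume~\eqref{eq:standing}. Then
\[
\lim_{\lambda\downarrow0}\lambda^{-2/3}\big(\delta_0-\delta(\lambda)\big)=\Lambda_1\in(0,\infty].
\]
The limit is finite if and only if~$\theta$ has a locally absolutely continuous version with $\int(|\theta'|^{4/3}+|\theta|^{8/3})\rho\,dx<\infty$. Moreover, $\Lambda_1^3\ge\frac98\,\delta_0^4/\bar\sigma^2$, and $\frac98$ is the largest constant for which this holds in all such models.
\end{theorem}

The theorem resembles the characterizations of Sobolev spaces by limits of nonlocal functionals due to Bourgain, Brezis and Mironescu~\cite{BBM} and Nguyen~\cite{Nguyen}. The use of the maximal function in the appendix is borrowed from the latter. We need four lemmas. Put $c_*=(9/32)^{1/3}$.

\begin{lemma}\label{lem:crossing}
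Suppose that~$\theta$ is differentiable at~$x$, with $\Gamma(x)\ne0$ and $a=A(x)\neq0$. Let $\hat r=(3\ve/(2\Gamma(x)))^{1/3}$ be the real cube root, and put $\ell_*(x)=c_*\rho(x)q_a(x)|\Gamma(x)|^{1/3}$. As $\ve\to0$, the band with $b=x-\hat r$ and $d=x+\hat r$ contributes $(\ell_*(x)+o(1))\ve^{2/3}$ to~\eqref{eq:loss}. There are corrections, with supports shrinking to~$x$, whose values are also $(\ell_*(x)+o(1))\ve^{2/3}$.
\end{lemma}

\begin{proof}
Evaluate $\rho$, $q_a$ and~$\Gamma$ at~$x$. Uniformly for bounded~$s$, we have $Lf_a(x+\hat rs)=-\rho q_a\Gamma\hat r(s+o(1))$. On the band, $|\psi-I_a|=(1-|s|)/2+o(1)$. The contribution is therefore $\rho q_a|\Gamma|\hat r^2(\frac16+\frac13+o(1))$, as claimed.

Extend $Y(s)=(s^3-3s)/2$ from $[-1,1]$ to a compactly supported function with Lipschitz derivative, $|Y|\le1$ and $|Y''(s)|\le3|s|$. For $0<t<1$ and small~$\ve$, the function $v(y)=t\ve q_aY((y-x)/\hat r)$ is a correction. It satisfies $Lv(x+\hat rs)=\rho q_a\Gamma\hat r(tY''(s)/3+o(1))$. Its value, divided by $\rho q_a|\Gamma|\hat r^2$, thus tends to $-\frac t3\int_{-\infty}^0Y''ds=t/2$. Now let $t\uparrow1$ slowly.
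\end{proof}

\begin{lemma}\label{lem:hardy}
If $\Lambda_1<\infty$, then $g:=1+\theta^2+|\theta'|$ lies in $L^{4/3}(\rho\,dx)$, and $\int\Gamma\rho\,dx=2\delta_0$.
\end{lemma}

\begin{proof}
Since $\rho'=(2\theta-1)\rho$, we have
\[
\big(\tfrac35\theta|\theta|^{2/3}\rho\big)'=\big(\tfrac15|\theta|^{8/3}+\tfrac25\theta|\theta|^{2/3}-\Gamma|\theta|^{2/3}\big)\rho .
\]
Integrate against $\chi^{8/3}$, where~$\chi$ has compact support, $0\le\chi\le1$ and $|\chi'|\le1$. By H\"older's inequality, $J=\int|\theta\chi|^{8/3}\rho\,dx$ satisfies $J\le C(J^{5/8}+J^{1/4})$, with~$C$ independent of~$\chi$. Hence $\theta^2$ lies in $L^{4/3}(\rho\,dx)$, and so does $\theta'=\theta-\theta^2-\Gamma$. Finally, both $\theta\rho$ and its derivative $(\theta^2-\Gamma)\rho$ are integrable, so the latter has integral zero.
\end{proof}

The next two lemmas are proved in the appendix.

\begin{lemma}\label{lem:regularity}
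If $\liminf_{\ve\to0}\ve^{-2/3}\int\underline\ell\,da<\infty$, then~$\theta$ has a locally absolutely continuous version.
\end{lemma}

\begin{lemma}\label{lem:upper}
If $\Lambda_1<\infty$, then $\limsup_{\ve\to0}\ve^{-2/3}\int\overline\ell\,da\le c_*\int|\Gamma|^{4/3}\rho\,dx$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:leading}]
If~$\theta$ has no locally absolutely continuous version, the limit is infinite by Proposition~\ref{prop:bounds} and Lemma~\ref{lem:regularity}. Otherwise we pass to this version. For almost every layer, $A$ then has a nonzero derivative at each crossing, so the crossings are isolated. Add the corrections of Lemma~\ref{lem:crossing} over any finite set of crossings. Fatou's lemma, the area formula and~\eqref{eq:Aprime} give
\[
\liminf_{\ve\to0}\ve^{-2/3}\int\underline\ell\,da\ge\int\sum_{A(x)=a}\ell_*(x)\,da=c_*\int|\Gamma|^{4/3}\rho\,dx .
\]
Together with Lemma~\ref{lem:upper}, Proposition~\ref{prop:bounds} and $\ve\sim\lambda/2$, this identifies the limit. The criterion for finiteness follows from Lemma~\ref{lem:hardy}. By the same lemma and H\"older's inequality,
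\[
\int|\Gamma|^{4/3}\rho\,dx\ge(2\delta_0)^{4/3}\bar\sigma^{-2/3},
\]
which is the asserted lower bound. Here $\delta_0>0$, since $\theta=0$ would contradict~\eqref{eq:standing}.

To see that the bound is sharp, take $\sigma=1$ and $\theta=\frac12-\tan x$ for $|x|\le\frac\pi2-\eta$, extended continuously by constants. On this interval $\rho$ is proportional to $\cos^2x$, and $\Gamma=5/4$. Its complement has mass $O(\eta^3)$, and $\Gamma=O(\eta^{-2})$ there. As $\eta\to0$, we get $2\delta_0\to5/4$ and $\int|\Gamma|^{4/3}\rho\,dx\to(5/4)^{4/3}$, while $\bar\sigma=1$.
\end{proof}

\begin{example}
Let $\sigma=1$ and $\theta(x)=\frac12-\operatorname{sgn}(x)|x|^\gamma$, where $0<\gamma<1$. The loss is of order $\lambda^{2/3}$ if and only if $\gamma>1/4$. So H\"older continuity does not guarantee the $\lambda^{2/3}$-law. On the other hand, the law holds for $1/4<\gamma\le1/2$, where~$\theta'$ is not even locally square-integrable.
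\end{example}

\section{Asymptotic expansions}\label{sec:exp}

We now turn to smooth models. In addition to the standing assumptions, we impose the following conditions.

\begin{assumption}\label{ass}
The function~$\theta$ is~$C^\infty$, and all zeros of~$\Gamma$ are simple. There is a convex function $\omega(x)\ge1+|x|$, with $\log\omega$ Lipschitz, such that $\rho\,\omega^n$ is bounded for every~$n$. Each derivative $\theta^{(n)}$, $n\ge0$, is \emph{moderate}, that is, bounded by a multiple of some power of~$\omega$. Outside a compact set, $1/\Gamma$ is moderate as well.
\end{assumption}

In particular, there are only finitely many turning points~$x_j$.

\begin{theorem}\label{thm:expansion}
Under Assumption~\ref{ass}, the expansion~\eqref{eq:expansion} holds as $\lambda\downarrow0$. The growth rate $\delta(\lambda)$ has an asymptotic expansion to all orders in powers of~$\lambda^{1/3}$ if and only if~$\Gamma$ has no zero.
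\end{theorem}

We construct band systems which are optimal up to an arbitrary power of~$\ve$, and then compute their turnover. We work within distance one of the interval $K=\{\omega\le\ve^{-\eta}\}$. In pointwise estimates, the symbol $O(\cdot)$ may conceal a moderate factor. Only finitely many such factors occur, and their exponents do not depend on~$\eta$. We fix $\eta>0$ so small that each term $O(\ve^c)$ with $c>0$ occurring below tends to zero uniformly. Moderate factors are integrable against~$\rho$. Outside the interior of~$K$, their products with~$\rho$ are \emph{negligible}, i.e., $O(\ve^n)$ for every~$n$, both uniformly and in~$L^1$.

\subsection{The bands}

Put $F_a^\pm=f_a(\cdot\pm\ve)$. The smooth pasting conditions of~\cite{GMS} correspond to a common tangent of~$F_a^+$ and~$F^-_a$ in the coordinate~$H$, as is usual in optimal stopping~\cite{DK}. Like Martin and Sch\"oneborn~\cite{MS}, we describe a band by its midpoint~$z$ and its half-width~$r$. We allow~$r$ to have either sign, and set $b=z-r$ and $d=z+r$. For small~$r$, define $s=s(z,r)$ and $p=p(z,r)$ by
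\begin{equation}\label{eq:pasting}
\begin{aligned}
2\sinh s&=\sqrt{\rho(b)\rho(d)}\,\big(H(d)-H(b)\big),\\
(2p-1)\tanh\frac s2&=\tanh\Big(\frac12\int_b^d\big(\theta-\tfrac12\big)dx\Big).
\end{aligned}
\end{equation}
Taylor expansion, using $\Gamma=\frac14-(\theta-\frac12)^2-\theta'$, yields
\begin{equation}\label{eq:taylor}
r-s=\tfrac23\Gamma r^3+O(r^5),\qquad p=\theta+Pr^2+O(r^4),\qquad P:=-\tfrac16\Gamma'+(\theta-\tfrac12)\Gamma .
\end{equation}
The coefficients are evaluated at~$z$, and the expansions may be differentiated in~$z$ and~$r$.

\begin{lemma}\label{lem:tangent}
If $r-s=\ve$ and $p_a(z)=p$, then one affine function of~$H$ is tangent to~$F_a^+$ at~$b$ and to~$F_a^-$ at~$d$.
\end{lemma}

\begin{proof}
We have $b+\ve=z-s$ and $d-\ve=z+s$. By~\eqref{eq:ids} and the second equation in~\eqref{eq:pasting},
\[
\sqrt{\frac{q_a(z-s)}{q_a(z+s)}}=\frac{1+(2p-1)\tanh(s/2)}{1-(2p-1)\tanh(s/2)}=\sqrt{\frac{\rho(d)}{\rho(b)}} .
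\]
So the two slopes $\rho(b)q_a(z-s)$ and $\rho(d)q_a(z+s)$ agree. Moreover,
\[
f_a(z+s)-f_a(z-s)=2\sinh(s)\sqrt{q_a(z+s)q_a(z-s)}.
\]
By the first equation in~\eqref{eq:pasting}, the chord has this slope too.
\end{proof}

Put $\kappa_j=|\Gamma'(x_j)|$ and $\zeta_j=(3\ve/(2\kappa_j))^{1/4}$, and consider midpoints with $|z-x_j|\ge\frac34\zeta_j$ for all~$j$. For $\hat r=(3\ve/(2\Gamma(z)))^{1/3}$, we then have $\hat r^2/|\Gamma|=O(\ve^{1/4})$. By~\eqref{eq:taylor}, the equation $r-s=\ve$ has a unique solution $r=r(z)$ with $r/\hat r\in[\frac12,2]$, and
\begin{equation}\label{eq:r}
r=\hat r\big(1+O(\hat r^2/|\Gamma|)\big),\qquad r'=-r\,\frac{\Gamma'+O(r^2)}{3\Gamma+O(r^2)} .
\end{equation}
Let $a(z)$ be the layer with $p_{a(z)}(z)=p(z,r(z))$.

\begin{lemma}\label{lem:signs}
For small~$\ve$, both $b=z-r(z)$ and $d=z+r(z)$ have positive derivatives, $r'$ is bounded, and $-a'$ has the sign of~$\Gamma$. For $a=a(z)$, both functions $LF_a^\pm$ are positive at~$b$ and negative at~$d$. Finally,
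\begin{equation}\label{eq:aprime}
-q_a(z)\,a'(z)=\Gamma-2Prr'+O(r^2).
\end{equation}
\end{lemma}

\begin{proof}
Let $\beta=r\Gamma'/\Gamma$. If $|z-x_j|\le\ve^{1/8}$, then $\beta\sim|\zeta_j/(z-x_j)|^{4/3}\le(4/3)^{4/3}<3/2$. For all other~$z$, we have $\beta=O(\ve^{1/6})$. So $|\beta|\le3/2$ for small~$\ve$. By~\eqref{eq:r}, $r'=-\beta/3+o(1)$, which proves the claims on $b$, $d$ and~$r'$. Differentiating $p_{a(z)}(z)=p(z,r(z))$ gives~\eqref{eq:aprime}, and its right-hand side equals $\Gamma(1-\beta^2/9+o(1))$.

The function $\theta-p_a$ has the value $-Pr^2+O(r^4)$ at~$z$, and its derivative is $-\Gamma+O(|\theta-p_a|)$. Hence
\[
(\theta-p_a)(z\mp r)=\pm\Gamma r-\tfrac13\Gamma'r^2+O(|\Gamma|r^2+|r|^3)=\Gamma r\big(\pm1-\beta/3+o(1)\big),
\]
where $\Gamma r>0$. Now use $\ve=O(\Gamma r^3)$ and
\begin{equation}\label{eq:LF}
LF_a^\pm(y)=\rho(y)\,q_a(y\pm\ve)\big(\theta(y)-p_a(y\pm\ve)\big).\qedhere
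\end{equation}
\end{proof}

Next we locate the collision of the bands. Suppose that $\Gamma'(x_j)>0$, so that~$A$ has a local maximum at~$x_j$. By Lemma~\ref{lem:signs}, $a(z)$ decreases as~$z$ moves away from~$x_j$ in either direction. A layer somewhat below $A(x_j)$ therefore has a left and a right band. Their inner endpoints are the buying points~$b_L$ and~$b_R$, and $b_R-b_L$ is strictly decreasing in~$a$.

\begin{lemma}\label{lem:collision}
There is a layer~$a_j$ for which $b_L=b_R$. The midpoints of its two bands satisfy $z_j^\pm=x_j\pm\zeta_j+O(\ve^{1/2})$ and $|r(z_j^\pm)|=\zeta_j+O(\ve^{1/2})$.
\end{lemma}

\begin{proof}
Write $z=x_j+\zeta_jy$ with $\frac34\le|y|\le2$, and $q=q_{A(x_j)}(x_j)$. By~\eqref{eq:r}, \eqref{eq:Aprime} and~\eqref{eq:taylor},
\[
r=\zeta_j\big(y^{-1/3}+O(\zeta_j)\big),\qquad a(z)=A(x_j)-\frac{\kappa_j\zeta_j^2}{q}\Big(\frac{y^2}2+\frac{|y|^{-2/3}}6+O(\zeta_j)\Big).
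\]
The function $y^2/2+y^{-2/3}/6$ has a positive derivative on $[\frac34,2]$. The two midpoints of one layer thus satisfy $y_L=-y_R+O(\zeta_j)$. Consequently $b_R-b_L=2\zeta_j(y_R-y_R^{-1/3}+O(\zeta_j))$, which vanishes at some $y_R=1+O(\zeta_j)$.
\end{proof}

If $\Gamma'(x_j)<0$, then~$A$ has a local minimum and the inner endpoints are the selling points. The same proof yields a layer~$a_j$ for which these coincide, with the same estimates. In either case, we call a layer \emph{idle at~$x_j$} if it lies beyond~$a_j$, meaning $a>a_j$ at a maximum and $a<a_j$ at a minimum.

\subsection{Verification}

We assign \emph{windows} to each layer as follows. Fix a small $h>0$. Choose $h'>0$ so small that the layers with $|a-A(x_j)|\le h'$ have no crossing in $\{h\le|x-x_j|\le3h\}$, and have $w_a>0$ on $[x_j-3h,x_j+3h]$. These layers receive the window $[x_j-2h,x_j+2h]$. It contains no band if the layer is idle at~$x_j$, and the two bands described above otherwise.

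At every other crossing $x\in K$ of a layer~$a$, we have $1/\Gamma(x)=O(1)$. Such a crossing receives the window of radius~$\ve^{1/6}$ around~$x$. On three times this window,
\begin{equation}\label{eq:linear}
\theta(y)-p_a(y)=-\Gamma(x)(y-x)(1+o(1)).
\end{equation}
So the windows of one layer are disjoint. Also, there is a unique $z=x+O(\ve^{2/3})$ with $a(z)=a$, and we place the band with this midpoint in the window.

Let $[y_-,y_+]$ be the union of~$K$ and the windows of the layer. If $I_a(y_+)\ne n_a$, we add the \emph{closing band} $[y_+,y_++\ve]$, which returns~$\psi$ to the neutral state. We do the same at~$y_-$. This defines a band system with $\psi=I_a$ on the part of $[y_-,y_+]$ outside the windows.

\begin{proposition}\label{prop:verification}
The integrated gain of these band systems differs from $\delta(\lambda)$ by a negligible amount.
\end{proposition}

\begin{proof}
Convexity refers to the coordinate~$H$. In each window we construct a correction~$v$ such that $u=f_a+v$ satisfies
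\begin{equation}\label{eq:slack}
(Lu)^+=\psi Lu\ \text{ a.e.},\qquad u(b_i)=F_a^+(b_i),\qquad u(d_i)=F^-_a(d_i).
\end{equation}

First consider a window with bands. By~\eqref{eq:LF}, $LF_a^\pm$ has the sign of $A^\pm-a$, where $A^\pm$ is defined by $p_{A^\pm(y)}(y\pm\ve)=\theta(y)$. As in~\eqref{eq:Aprime}, $(A^\pm)'$ has the sign of~$-\Gamma$. So $LF_a^\pm$ has at most as many zeros in the window as there are bands. By Lemma~\ref{lem:signs}, each of~$F_a^\pm$ is therefore convex where $\psi=1$ and concave where $\psi=0$, with exactly one inflection point in each band.

Let $u=F_a^+$ where $\psi=1$, let $u=F_a^-$ where $\psi=0$, and let~$u$ be the tangent from Lemma~\ref{lem:tangent} on each band. Going from~$b$ to~$d$, the function $F_a^+-u$ starts with a double zero, is first convex and then concave, and ends with a positive value. It is thus nonnegative. The same argument, going from~$d$ to~$b$, applies to $u-F_a^-$. Hence $F_a^-\le u\le F_a^+$, and~\eqref{eq:slack} holds. Finally, cut off $u-f_a$ smoothly in the outer quarter of each half of the window. There $Lv=\rho q_aO(\ve^{2/3})$. This is of smaller order than $|Lf_a|$, by~\eqref{eq:linear} resp.\ the choice of~$h'$, so~\eqref{eq:slack} is preserved.

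Now let~$a$ be idle at a maximum~$x_j$, so that $\psi=0$ in the window. For the layer~$a_j$ the set $\{\psi=1\}$ is a single point, so the function~$u_j$ just constructed for it is concave in the whole window. Put $u=f_a\circ f_{a_j}^{-1}\circ u_j$. Then $F_a^-\le u\le F_a^+$, and $u=f_a$ near the ends of the window. The map $f_a\circ f_{a_j}^{-1}$ is increasing and concave, since $(\log(q_a/q_{a_j}))'=2(p_{a_j}-p_a)<0$. So~$u$ is concave, which is~\eqref{eq:slack}. At a minimum, $\psi=1$ and all these functions are convex.

Let~$v$ be the sum of the corrections over the windows. By~\eqref{eq:slack},
\[
k(a,v)=\int_{y_-}^{y_+}|\psi-I_a|\,|Lf_a|\,dx-\int\psi Lv\,dx .
\]
By~\eqref{eq:parts}, $-\int\psi Lv\,dx$ is the total cost of the bands in the windows. Hence the loss exceeds $k(a,v)$ by at most $\int_{K^c}|I_a-n_a||Lf_a|\,dx$ plus the contributions of the closing bands. By~\eqref{eq:merton}, the first term has a negligible integral over~$a$.

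A closing band occurs at~$y_+$ only if $|p_a(y_+)|\le|\theta(y_+)|$. Let $y=\max K$, so that $|y_+-y|\le\ve^{1/6}$. By~\eqref{eq:ids}, we then have $p_a(y)=O(1)$, and the band contributes $O(\rho(y)q_a(y))$. Since $q_a(y)\,da=dp_a(y)$, the integral over~$a$ is negligible. The same applies at~$y_-$, and Proposition~\ref{prop:bounds} completes the proof.
\end{proof}

\subsection{The optimal growth rate}

\begin{proof}[Proof of Theorem~\ref{thm:expansion}]
Keep the bands fixed and differentiate their integrated gain with respect to the cost. Up to sign, the result is the turnover
\[
\mathcal T(\ve)=\int\sum_i\frac{q_a(b_i+\ve)+q_a(d_i-\ve)}{2H_i}\,da .
\]
The closing bands contribute a negligible amount, as above. The band with midpoint~$z$ contributes $\rho(z)q_a(z)(1+O(r^2))/(2|r|)$ to the sum. As~$a$ varies, the midpoints run exactly once through $K\setminus\bigcup_j(z_j^-,z_j^+)$, up to small pieces at the ends of~$K$. Hence~\eqref{eq:aprime} and~\eqref{eq:r} give, up to a negligible error,
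\begin{equation}\label{eq:turnover}
\mathcal T(\ve)=\int_{K\setminus\bigcup_j(z_j^-,z_j^+)}\rho\,\Big(\frac{\Gamma}{2\hat r}-Pr'+O(|\hat r|)\Big)\,dz .
\end{equation}

We evaluate the three terms with Lemma~\ref{lem:collision}. The last one contributes $O(\ve^{1/3})$, because $|\Gamma|^{-1/3}$ is locally integrable. In the first, $\Gamma/(2\hat r)=(12\ve)^{-1/3}|\Gamma|^{4/3}$. Since $12\ve=8\kappa_j\zeta_j^4$, the integral of this term over the omitted interval $(z_j^-,z_j^+)$ is $\frac37\rho(x_j)\kappa_j\zeta_j+O(\ve^{1/2})$. For the second term, integration by parts leaves $\int r(\rho P)'dz=O(\ve^{1/3})$ and the boundary terms
\[
\big[\rho Pr\big]_{z_j^-}^{z_j^+}=-\tfrac13\rho(x_j)\kappa_j\zeta_j+O(\ve^{1/2}).
\]
Here we used that $P(x_j)=-\Gamma'(x_j)/6$ and that~$r$ has the sign of~$\Gamma$. As $\frac37+\frac13=\frac{16}{21}$, we obtain $\mathcal T(\ve)=Q'(\ve)+O(\ve^{1/3})$, where
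\[
Q(\ve)=c_*\ve^{2/3}\int|\Gamma|^{4/3}\rho\,dx-\frac{64}{105}\Big(\frac32\Big)^{1/4}\ve^{5/4}\sum_j\rho(x_j)\kappa_j^{3/4}.
\]

It remains to integrate. Write $\delta[\ve]$ for the optimal growth rate as a function of~$\ve$. Let $m\ge2$ and $|\ve'-\ve|\le2\ve^m$. The bands built for~$\ve$ also form band systems for~$\ve'$. Between the two costs, the values of~$q_a$ in~$\mathcal T$ change by a relative amount of at most $|\ve'-\ve|\ve^{-2/3}$. Propositions~\ref{prop:bounds} and~\ref{prop:verification} therefore yield
\begin{equation}\label{eq:subgradient}
\delta[\ve']\ge\delta[\ve]-(\ve'-\ve)\mathcal T(\ve)-O(\ve^{2m-1}).
\end{equation}
Take $m=2$, and let $\ve_0=\ve$ and $\ve_{n+1}=\ve_n-\ve_n^2$. Applying~\eqref{eq:subgradient} in both directions shows that $\delta[\cdot]+Q$ changes by $O(\ve_n^{1/3})(\ve_n-\ve_{n+1})$ between $\ve_{n+1}$ and~$\ve_n$. By Theorem~\ref{thm:leading}, $\delta[\ve_n]\to\delta_0$. Summation gives $\delta[\ve]=\delta_0-Q(\ve)+O(\ve^{4/3})$, and $\ve=\lambda/2+O(\lambda^2)$ turns this into~\eqref{eq:expansion}.

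If~$\Gamma$ has a zero, then $\Lambda_2>0$, which rules out an expansion in powers of~$\lambda^{1/3}$. If it has none, then $1/\Gamma$ is moderate everywhere. The equation $(r-s)^{1/3}=\ve^{1/3}$ then defines~$r$ as a smooth function of $(z,\ve^{1/3})$ with moderate derivatives. The exact integrand in~\eqref{eq:turnover} is $\rho\,\ve^{-1/3}$ times another such function. By Taylor's formula, with~$\eta$ chosen according to the order, $\ve^{1/3}\mathcal T(\ve)$ has an expansion in powers of~$\ve^{1/3}$ to any given order. Summing~\eqref{eq:subgradient} with steps~$\ve_n^m$ for large~$m$ transfers it to~$\delta$. Since $\ve^{1/3}$ is a power series in~$\lambda^{1/3}$, the proof is complete.
\end{proof}

Turning points are hard to avoid.

\begin{corollary}
Suppose that Assumption~\ref{ass} holds and that $\theta(x)\notin(0,1)$ for some~$x$. Then $\Lambda_2>0$, so $\delta(\lambda)$ has no expansion in powers of~$\lambda^{1/3}$.
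\end{corollary}

\begin{proof}
If~$\Gamma$ has no zero, it is positive by Lemma~\ref{lem:hardy}, so~$A$ is strictly decreasing. The condition $w_{A(x)}(x)>0$ forces $A(+\infty)\ge0$ and $A(-\infty)\le\pi/2$. Hence $0<A<\pi/2$ everywhere, which means $0<\theta<1$.
\end{proof}

\begin{example}
Let $dX_t=-k\sigma^2X_t\,dt+\sigma\,dW_t$ with constants $k,\sigma>0$. Then $\theta=\frac12-kx$, $\rho=\sigma^2\sqrt{k/\pi}\,e^{-kx^2}$ and $\Gamma=\frac14+k-k^2x^2$. Assumption~\ref{ass} holds with $\omega=1+|x|$. There are two turning points, and
\[
\Lambda_2=\frac{32\cdot12^{1/4}}{105\sqrt\pi}\,\sigma^2k^{5/4}(1+4k)^{3/8}\exp\Big(-1-\frac1{4k}\Big)>0 .
\]
In contrast, the model with $\sigma=1$ and $\theta=\frac12-\frac14\tanh x$ has $\Gamma\ge\frac3{16}$. Its growth rate has an asymptotic expansion in powers of~$\lambda^{1/3}$ to all orders.
\end{example}

\subsection{Comparison to Gerhold, Muhle-Karbe and Schachermayer (2013)}

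The Black-Scholes model does not satisfy~\eqref{eq:standing}, but the formulas can be compared. For constant coefficients, replace $\int\rho\,dx$ in~\eqref{eq:L1} by the variance~$\sigma^2$. This gives $(9/128)^{1/3}\sigma^2|\theta(1-\theta)|^{4/3}$, which is the coefficient of~$\lambda^{2/3}$ in the loss found in~\cite{GMS}. For $\theta=\frac12$, the first equation in~\eqref{eq:pasting} reads $\sinh(r-\ve)=r$. With $c=e^{r-\ve}$ it becomes $\exp(c-1/c)=c^2/(1-\lambda)$, the equation which determines the no-trade region there.

The expansions in~\cite{GMS} are derived for $0<\theta\ne1$, where $\Gamma=\theta(1-\theta)$ is a nonzero constant. With constant coefficients, the condition $\Gamma\neq0$ only excludes buy-and-hold. Theorem~\ref{thm:expansion} shows that, under Assumption~\ref{ass}, it is exactly what an expansion in powers of~$\lambda^{1/3}$ requires.

\section*{Appendix. Proofs of Lemmas~\ref{lem:regularity} and~\ref{lem:upper}}

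\begin{proof}[Proof of Lemma~\ref{lem:regularity}]
Let~$U$ be a short open interval around a given point, and let~$E$ be the closed convex hull of $A(U)$. Since~$\theta$ is locally bounded, the last identity in~\eqref{eq:ids} shows that $w_a$ is bounded away from zero near~$\overline U$, uniformly in $a\in E$. Hence $|Lf_a|\ge c|A-a|$ on~$U$ for $a\in E$. For small~$\ve$, every smooth function of~$H$ which is compactly supported in~$U$ and bounded by~$c\ve$ is a correction for these layers. The constants $c,C,C_0>0$ in this proof depend only on~$U$.

Let $U'=(x_1,x_2)$, where $x_1,x_2\in U$ are Lebesgue points of~$A$. Put $l=x_2-x_1$ and $\Delta=|A(x_2)-A(x_1)|$. Let $k_{U'}(a)$ be the supremum of the values of the above corrections with support in~$U'$. We claim that
\begin{equation}\label{eq:riesz}\tag{A.1}
\liminf_{\ve\to0}\ve^{-2/3}\int_E k_{U'}(a)\,da\ge c\,\Delta^{4/3}l^{-1/3}.
\end{equation}

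We may assume $\Delta>0$. Note that
\[
k(a,v)=\min_\psi\int_{U'}\big(|\psi-I_a|\,|Lf_a|-\psi Lv\big)\,dx,
\]
where~$\psi$ runs through the weak$^*$ compact convex set of measurable functions $U'\to[0,1]$. The integral is affine and continuous in each of~$\psi$ and~$v$. By Sion's minimax theorem~\cite{Sion}, the supremum over~$v$ and the minimum over~$\psi$ can be exchanged.

Fix $\tau>0$, put $t=\tau\ve^{2/3}$, and suppose that $k_{U'}(a)<t$. Then there is a continuous $\psi:U'\to[0,1]$ such that
\begin{equation}\label{eq:witness}\tag{A.2}
\int_{U'}|\psi-I_a|\,|A-a|\,dx\le Ct
\end{equation}
and the total variation of $d\psi/dH$ is at most $Ct/\ve$. Since $0\le\psi\le1$ and $t/\ve\to\infty$, this implies $|\psi'|\le Ct/\ve$ for small~$\ve$, with a larger~$C$.

Assume in addition that~$a$ lies in the middle half of the interval between $A(x_1)$ and $A(x_2)$. The two sets $\{x\in U':|A(x)-A(x_i)|<\Delta/8\}$ have positive measure. On them, $|A-a|\ge\Delta/8$ and~$I_a$ takes opposite values. By~\eqref{eq:witness}, $\psi$ therefore takes the value~$1/2$ if~$\ve$ is small, uniformly in~$a$.

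Divide~$U'$ into equal cells with length between $\ve/(8Ct)$ and $\ve/(4Ct)$. On one of them, $1/4\le\psi\le3/4$. Using~\eqref{eq:witness} again, we see that~$a$ lies within a constant multiple of $t^2/\ve$ of the mean of~$A$ over this cell. The cells do not depend on~$a$, and there are at most $8Clt/\ve$ of them. Hence all layers considered lie in a set of measure at most $C_0lt^3/\ve^2=C_0l\tau^3$. Choose~$\tau$ so that this equals $\Delta/4$. Then $k_{U'}\ge t$ on a set of measure at least $\Delta/4$, which proves~\eqref{eq:riesz}.

Now add~\eqref{eq:riesz} over finitely many disjoint intervals. By the hypothesis of the lemma, $\sum\Delta_i^{4/3}l_i^{-1/3}\le M$ for a constant~$M$ independent of the intervals. H\"older's inequality gives $\sum\Delta_i\le M^{3/4}(\sum l_i)^{1/4}$. So the restriction of~$A$ to its Lebesgue points extends to an absolutely continuous function on~$U$. The same follows for $\theta(x)=p_{A(x)}(x)$.
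\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Let $\mu=\rho\,dx$, and recall the function $g\in L^{4/3}(\mu)$ from Lemma~\ref{lem:hardy}. In this proof, $C$ denotes absolute constants.

\emph{Step 1: truncation.} Choose $R_\ve\to\infty$ with $\mu(|x|>R_\ve-2\ve)\le\ve^3$. With $c=10^{-3}$, put
\[
Z=\{|\theta|\ge c/\ve\}\cup\{|x|\ge R_\ve\},\qquad N=\{\operatorname{dist}(\cdot,Z)<2\ve\}.
\]
The set~$N$ eventually misses each compact set, so $\int_Ng^{4/3}d\mu\to0$. We claim that $\mu(N)=o(\ve^{8/3})$. For the part of~$N$ where $|\theta|\ge c/(2\ve)$, this is Chebyshev's inequality. For the part where $|x|>R_\ve-2\ve$, it follows from the choice of~$R_\ve$. For any remaining $x\in N$, consider the segment from~$x$ to a nearest point of~$Z$. On it, $|\theta|\le c/\ve$, so~$\rho$ is comparable to $\rho(x)$. Also, $\theta$ varies by at least $c/(2\ve)$ along it. By H\"older's inequality,
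\[
\rho(x)\le C\ve^{5/3}\int_{N\cap(x-2\ve,x+2\ve)}|\theta'|^{4/3}d\mu .
\]
Integrating over~$x$ proves the claim.

Let $\chi=\min\{1,(\operatorname{dist}(\cdot,Z)/\ve-1)^+\}$, $\theta_\ve=\chi\theta$ and $g_\ve=g+\ve^{-2}\I_N$. Then $|\theta_\ve'|\le g_\ve$ and $|\theta-\theta_\ve|\le\ve g_\ve$. By the claim, $g_\ve\to g$ in $L^{4/3}(\mu)$. Let $A_\ve$ and~$I_a^\ve$ be defined like~$A$ and~$I_a$, with~$\theta_\ve$ in place of~$\theta$. Then
\begin{equation}\label{eq:trunc}\tag{A.3}
\iint|I_a^\ve-I_a|\,|Lf_a|\,dx\,da=\frac12\int(\theta-\theta_\ve)^2d\mu\le\|g\|_{L^{4/3}(\mu)}\,\mu(N)^{1/4}=o(\ve^{2/3}).
\end{equation}

\emph{Step 2: a crude band.} Let $a=A_\ve(x)\ne0$, so that $\operatorname{dist}(x,Z)>\ve$. Define $B_x=[x,x+r]$ by the equation $r^2\int_{B_x}g_\ve\,dy=\ve$. Then $r\le\ve^{1/3}$, and
\begin{equation}\label{eq:crude}\tag{A.4}
r^3\theta(x)^2\le4\ve,\qquad\int_{B_x}|\theta|\,dy\le1,\qquad\int_{B_x}|\theta-\theta_\ve|\,dy\le\ve/r .
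\end{equation}
For $r\le\ve$, all three bounds follow from $|\theta|\le c/\ve$ on~$B_x$. For $r>\ve$, the first follows from
\[
|\theta(x)|\le\min_{B_x}|\theta|+\int_{B_x}|\theta'|\,dy\le(\ve/r^3)^{1/2}+\ve/r^2,
\]
the second from the Cauchy-Schwarz inequality, and the third from $|\theta-\theta_\ve|\le\ve g_\ve$.

By~\eqref{eq:crude}, $\rho$ is comparable to $\rho(x)$ on~$B_x$, and $(r|\theta(x)|)^3\le4c$. So~\eqref{eq:ids} gives $w_a/w_a(x)\in[\frac12,\frac32]$ on the $\ve$-neighbourhood of~$B_x$. There, $q_a$ is comparable to $q_a(x)$, and $|p_a|\le C|\theta(x)|$. Consequently,
\[
|\theta_\ve-p_a|\le\int_{B_x}g_\ve\,dy+Cr(1+\theta(x)^2)\le C\ve/r^2\qquad\text{on }B_x .
\]
Together with~\eqref{eq:crude}, this shows that $\int_{B_x}|Lf_a|\,dy$ plus the cost of the band~$B_x$ is at most
\begin{equation}\label{eq:maximal}\tag{A.5}
C\rho(x)q_a(x)\,\frac\ve r\le C\ve^{2/3}\rho(x)q_a(x)\big(\mathcal Mg_\ve(x)\big)^{1/3}.
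\end{equation}
Here $\mathcal M$ is the uncentred maximal operator for the measure~$\mu$, and we used that $\ve/r^3$ is the mean of~$g_\ve$ over~$B_x$. On the real line, $\mathcal M$ is bounded on $L^{4/3}(\mu)$ for every finite measure~$\mu$.

\emph{Step 3: the band systems.} The function~$A_\ve$ is absolutely continuous with compact support. For almost every~$a$, the equation $A_\ve=a$ thus has finitely many solutions, and $I_a^\ve$ jumps at each of them. Go through them from left to right. If the next solution lies in the band~$B_x$ of the current one, discard both. Otherwise keep~$B_x$. The bands kept form a band system with $\psi=I_a^\ve$ outside the union of all the~$B_x$.

Call a solution~$x$ \emph{good} if Lemma~\ref{lem:crossing} applies to it with $|\hat r|\le\ve^{1/4}$, and if there is no other solution and no point of $N\cup J_a^c$ within distance $3\ve^{1/4}$. For good~$x$, we replace~$B_x$ by the band of that lemma whenever the contribution of the latter is smaller than~\eqref{eq:maximal}. The result is still a band system.

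By~\eqref{eq:trunc} and the area formula, $\ve^{-2/3}\int\overline\ell\,da\le\int h_\ve\,dx+o(1)$. Here $h_\ve(x)$ is $\ve^{-2/3}|A_\ve'(x)|$ times the bound~\eqref{eq:maximal}, resp.\ times the smaller contribution if the band was replaced. Since $q_a|A_\ve'|\le Cg_\ve$, we have
\[
h_\ve\le C\rho\,g_\ve\,(\mathcal Mg_\ve)^{1/3}.
\]
These majorants converge in $L^1(\R)$, by H\"older's inequality and the maximal theorem. If $\Gamma(x)=0$, then $h_\ve(x)=0$ for small~$\ve$. Almost every other~$x$ is good for small~$\ve$, so Lemma~\ref{lem:crossing} and~\eqref{eq:Aprime} give $\limsup h_\ve(x)\le c_*\rho(x)|\Gamma(x)|^{4/3}$. Fatou's lemma, applied along any sequence $\ve\to0$ to the majorants minus~$h_\ve$, completes the proof.
\end{proof}

\end{document}
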